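# Inertial Bilevel Variational Inclusion Problems in Banach Spaces under a Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a variational inequality for an inverse strongly monotone operator over the zeros of $A+B$ in a smooth, 2-uniformly convex Banach space. Here $B$ is maximal monotone and $A$ is $L$-Lipschitz, but $A$ need not be monotone. Monotonicity is replaced by a weak Minty condition with parameter $\rho$, which holds whenever $A+B$ is $\rho$-cohypomonotone. We assume that the two levels have a common solution, or that the lower level satisfies a Hölder error bound. An inertial Halpern-type method based on the metric resolvent then converges strongly if $\rho L<\max\{1/4,\mu\}$, where $\mu$ is the convexity constant of the space. The space-independent bound $1/4$ comes from $K$ nested forward–backward steps, which give progress towards every zero when $\rho L<K/(4(K+1))$. For each $K$, this constant is the best possible among deterministic rules that evaluate $A$ at the current point and at $K$ further points and work in all spaces $\ell_p^d$, $1<p<2$.

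*2020 Mathematics Subject Classification.* 47J25, 47H05, 65K15.

*Key words and phrases.* Bilevel inclusion problem; weak Minty condition; cohypomonotone operator; Banach space; strong convergence.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, pairing $\langle x,\xi\rangle$ and normalized duality mapping $J$. The graph of $T:E\to2^{E^*}$ is written $G(T)$.

**Definition 1.1.** Let $\rho\ge0$ and $\delta>0$.

(a) $T$ is *$\rho$-cohypomonotone* if $\langle v-v',m-m'\rangle\ge-\rho\|m-m'\|^2$ for all $(v,m),(v',m')\in G(T)$. The case $\rho=0$ is monotonicity.

(b) A point $z\in E$ is a *$\rho$-weak Minty point* of $T$ if
$$\langle v-z,m\rangle\ge-\rho\|m\|^2\quad\text{for all }(v,m)\in G(T).\tag{1.1}$$

(c) $F:E\to E^*$ is *$\delta$-inverse strongly monotone* if $\langle x-y,Fx-Fy\rangle\ge\delta\|Fx-Fy\|^2$ for all $x,y\in E$.

(d) For $D\subset E$, the set $VI(D,F)$ consists of all $z\in D$ such that $\langle x-z,Fz\rangle\ge0$ for every $x\in D$.

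Let $A:E\to E^*$ be $L$-Lipschitz, let $B$ be maximal monotone, and let $C\subset E$ be closed and convex. We study the bilevel problem
$$\text{find } x^*\in\Gamma:=VI(Z\cap C,F),\qquad Z:=(A+B)^{-1}(0).\tag{1.2}$$

For monotone $A$ in a Hilbert space, a point of $Z$ can be found by Tseng's method [2]. Shehu [3] carried this method to 2-uniformly convex, uniformly smooth spaces. Kimura and Nakajo [4] and Adamu et al. [5] obtained strongly convergent forward–backward methods in the same spaces. Ezugorie, Ugwunnadi, Ofoedu and Aphane [1] added an upper level and considered the iteration
$$\begin{cases}
u_n=J^{-1}(Jx_n+\alpha_n(Jx_n-Jx_{n-1})),\\
v_n=(J+\lambda_nB)^{-1}(Ju_n-\lambda_nAu_n),\\
w_n=J^{-1}(Jv_n-\lambda_n(Av_n-Au_n)),\\
y_n=\Pi_CJ^{-1}(Jw_n-\beta_nFw_n),\\
x_{n+1}=J^{-1}(\theta_nJx_0+(1-\theta_n)Jy_n).
\end{cases}\tag{1.3}$$
Their Theorem 3.1 asserts strong convergence to a point of $VI(Z,F)$. It assumes that $A$ is monotone, that $F$ is inverse strongly monotone, and that
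$$\|Fu\|\le\|Fu-Fv\|\qquad(u\in C,\ v\in VI(C,F)).\tag{1.4}$$
Its proof also uses a point of $Z\cap VI(C,F)$, and the assertion can fail when there is none (Remark 3.1).

All these results need monotonicity, which fails for nonconvex–nonconcave saddle problems. Proximal methods without monotonicity were studied in [6] and, in Banach spaces, in [7]. They require the resolvent of the whole operator. For explicit methods in Euclidean spaces, condition (1.1) was introduced by Diakonikolas, Daskalakis and Jordan [8], who treated $\rho L<1/8$. The range was enlarged to $1/2$ by Pethick et al. [9], to $1-1/e$ by the multi-step exploration of Fan, Li and Chen [10], and to $1$ by Alacaoglu, Kim and Wright [11].

These results do not transfer directly to other norms. Passing to an equivalent Euclidean norm can multiply $\rho L$ by the square of the distortion, and infinite-dimensional $L_p$, $p\ne2$, has no such norm. The $\ell_p$ convergence theorem of [8] assumes $\rho=0$. Vyas and Bullins [12] allow some positive $\rho$ when computing approximate stationary points in finite-dimensional $\ell_p$ spaces. (We cite [12] from memory and have not compared its constants with ours.) We know of no strongly convergent splitting method for $\rho>0$ in the class of spaces used in [1].

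This paper supplies such a method. Theorem 3.1 improves the main theorem of [1] in three ways.

1. Monotonicity of $A$ is replaced by a weak Minty condition with $\rho L<\max\{1/4,\mu\}$, where $\mu$ is the constant in (2.2). The range never shrinks below $1/4$, and in Hilbert spaces it is the range of [11].
2. Condition (1.4) and uniform smoothness are removed. Smoothness of $E$ suffices.
3. The levels need not have a common solution if $Z\subset C$ and the lower level satisfies a Hölder error bound. The exponent of the bound need not be known.

The first point is the main contribution. It rests on Lemma 3.1, whose constant is shown to be optimal in Theorem 3.2. Our method uses the metric resolvent of $B$ in place of the resolvent in (1.3).

Several ingredients are borrowed. Separating the iterate from the solutions and then stepping towards the separating half-space follows Solodov and Svaiter [13] and [9]. The removal of (1.4) follows Nakajo [14]. The balance between vanishing weights and lower-level regularity goes back to Cabot [15] and Attouch and Czarnecki [16]; see [17, 18] for recent convex and monotone results in Hilbert spaces.

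## 2. Preliminaries

From now on, $E$ is smooth and 2-uniformly convex. Hence $E$ is reflexive and $J:E\to E^*$ is a bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad a_+=\max\{a,0\}.$$
Direct expansion gives
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
There is $\mu\in(0,1]$ such that
$$\mu\|x-y\|^2\le\phi(x,y)\qquad(x,y\in E);\tag{2.2}$$
see [19]. One may take $\mu=1$ in Hilbert spaces and $\mu=p-1$ in $L_p$, $1<p\le2$ [20]. Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, inequality (2.2) implies
$$\mu\|x-y\|^2\le\langle x-y,Jx-Jy\rangle,\qquad \phi(x,y)\le\mu^{-1}\|Jx-Jy\|^2.\tag{2.3}$$
In particular, $J^{-1}$ is $\mu^{-1}$-Lipschitz.

**Lemma 2.1** ([21]). *Let $D\subset E$ be nonempty, closed and convex. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and*
$$\langle y-\Pi_Dx,\,Jx-J\Pi_Dx\rangle\le0\qquad(y\in D).$$

The next lemma follows from the convexity of $\xi\mapsto\phi(z,J^{-1}\xi)$ and its subgradient inequality.

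**Lemma 2.2** ([21]). *Let $\theta\in[0,1]$ and $Jx=\theta Jx_0+(1-\theta)Jy$. For every $z\in E$,*
$$\phi(z,x)\le(1-\theta)\phi(z,y)+\theta\phi(z,x_0),$$
$$\phi(z,x)\le(1-\theta)\phi(z,y)+2\theta\langle x-z,Jx_0-Jz\rangle.$$

**Lemma 2.3** ([22]). *Let $B$ be maximal monotone. For $z\in E$, $\xi\in E^*$ and $r>0$, there is a unique point $v=:R_r(z,\xi)$ such that*
$$r^{-1}J(z-v)-\xi\in Bv.$$

Thus $R_r(\cdot,\xi)$ is the metric resolvent of $B+\xi$. If $B=\partial g$, then $R_r(z,\xi)$ minimizes $g(v)+\langle v,\xi\rangle+\|v-z\|^2/(2r)$.

**Lemma 2.4** ([23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$ for all large $n$. If $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.*

## 3. Main Results

**Assumption 3.1.** The space $E$ is smooth and 2-uniformly convex, $C\subset E$ is closed and convex, and the following conditions hold.

- **(C1)** $A:E\to E^*$ is $L$-Lipschitz with $L>0$, and $B$ is maximal monotone. For some $\rho\ge0$ with $\rho L<\max\{1/4,\mu\}$, the following property holds:

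  **(W$_\rho$)** If $(v_n,m_n)\in G(A+B)$, $v_n\rightharpoonup z$ and $\|m_n\|\to0$, then $z$ is a $\rho$-weak Minty point of $A+B$.
- **(C2)** $F:E\to E^*$ is $\delta$-inverse strongly monotone, and the set $\Gamma$ in (1.2) is nonempty.
- **(C3)** $\theta_n\in(0,1)$, $\sum\theta_n=\infty$, $0<\beta_n\le b<2\delta\mu$, $\theta_n=o(\beta_n)$ and $0\le\gamma_n=o(\theta_n)$.
- **(C4)** At least one of the following holds:

  (a) $Z\cap VI(C,F)\ne\emptyset$.

  (b) $Z\subset C$, and there are $\kappa>0$ and $s\in(0,1]$ such that $\beta_n^{2/(2-s)}=o(\theta_n)$ and
$$\operatorname{dist}(v,Z)\le\kappa(1+\|v\|)\|m\|^s\qquad((v,m)\in G(A+B)).\tag{3.1}$$

Property (W$_\rho$) holds if $A+B$ is $\rho$-cohypomonotone, as one sees by passing to the limit in Definition 1.1(a). In particular, (C1) holds with $\rho=0$ when $A$ is monotone. In finite dimension, (W$_\rho$) says exactly that every zero is a $\rho$-weak Minty point.

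The choice
$$\theta_n=\frac1{n+1},\qquad\beta_n=\frac{b\log(n+1)}{n+1},\qquad\gamma_n=\frac1{(n+1)^2}\tag{3.2}$$
meets the parameter conditions for every $s$. In case (a), $\beta_n$ may also be constant.

**Definition 3.1.** A *separation step with constant $\tau>0$* is a map $u\mapsto(v,m)\in G(A+B)$ such that, for some $c>0$ and all $u\in E$,
$$\langle u-v,m\rangle\ge\tau\|m\|^2+c\|u-v\|^2.\tag{3.3}$$

We need a separation step with $\tau>\rho$. The following construction uses neither monotonicity of $A$ nor the constant $\mu$.

**Lemma 3.1 (nested forward–backward steps).** *Let $A$ be $L$-Lipschitz and $B$ maximal monotone. Fix an integer $K\ge1$ and $0<\lambda<K/(2(K+1)L)$, and put $h=\lambda/K$. Starting from $z_K=u$, compute for $k=K,K-1,\dots,1$*
$$r_k=\frac{kh}{1-khL},\qquad v_k=R_{r_k}(z_k,Az_k),\qquad z_{k-1}=z_k+\frac{v_k-z_k}{k}.\tag{3.4}$$
*Set $v=z_0=v_1$ and $m=r_1^{-1}J(z_1-v)+Av-Az_1$. Then $m\in(A+B)v$ and*
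$$\langle u-v,m\rangle\ge\frac\lambda2\|m\|^2+\Big(\frac1{2\lambda}-\frac{K+1}{K}L\Big)\|u-v\|^2.\tag{3.5}$$

*Proof.* Put $\ell=hL$ and $\ell'=(1+1/K)\ell$, so that $K\ell'<1/2$. Define
$$e_k=\frac{z_k-v_k}{kh},\qquad \nu_k=\|e_k\|,\qquad \bar e_k=\frac1k\sum_{i=1}^ke_i,\qquad N_k=\frac1k\sum_{i=1}^k\nu_i,$$
with $\bar e_0=0$ and $N_0=0$. Their increments are
$$\Delta_k:=\bar e_k-\bar e_{k-1}=\frac{e_k-\bar e_{k-1}}k,\qquad d_k:=N_k-N_{k-1}=\frac{\nu_k-N_{k-1}}k.$$
By (3.4),
$$z_k-z_{k-1}=he_k,\qquad b_k:=(1-k\ell)Je_k-Az_k\in Bv_k,\qquad m=Az_0+b_1.$$
Hence $m\in(A+B)v$, and
$$\|Az_k-Az_{k-1}\|\le\ell\nu_k,\qquad\|m\|\le(1-\ell)\nu_1+\ell\nu_1=\nu_1.\tag{3.6}$$

Since $z_k-z_0=kh\bar e_k$, we have
$$v_k-v_1=kh(\bar e_k-e_k)=-k(k-1)h\Delta_k.$$
Monotonicity of $B$ gives $\langle\Delta_k,b_1\rangle\ge\langle\Delta_k,b_k\rangle$ for $k\ge2$, and this is trivial for $k=1$. Moreover, $\|\bar e_{k-1}\|\le N_{k-1}$ gives $\langle\Delta_k,Je_k\rangle\ge\nu_kd_k$. Therefore
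$$\langle\Delta_k,m\rangle\ge(1-k\ell)\nu_kd_k-\langle\Delta_k,Az_k-Az_0\rangle.$$
Adding these inequalities and summing by parts, we obtain
$$\langle\bar e_K,m\rangle\ge\sum_{k=1}^K(1-k\ell)\nu_kd_k-\sum_{k=1}^K\langle\bar e_K-\bar e_{k-1},Az_k-Az_{k-1}\rangle.\tag{3.7}$$

In $\bar e_K-\bar e_{k-1}$, the coefficient of $e_i$ is $1/K$ for $i\ge k$ and $1/K-1/(k-1)<0$ for $i<k$. Thus
$$\|\bar e_K-\bar e_{k-1}\|\le N_{k-1}+\frac1K\Big(\sum_{i\ge k}\nu_i-\sum_{i<k}\nu_i\Big).$$
When the bracket is multiplied by $\nu_k$ and summed over $k$, the off-diagonal terms cancel and $\sum_k\nu_k^2$ remains. Using (3.6), (3.7) and $\nu_k=N_{k-1}+kd_k$, we get
$$\begin{aligned}
\langle\bar e_K,m\rangle&\ge\sum_{k=1}^K\nu_k\Big[(1-k\ell)d_k-\ell N_{k-1}-\frac\ell K\nu_k\Big]\\
&=\sum_{k=1}^K(N_{k-1}+kd_k)\big[(1-k\ell')d_k-\ell'N_{k-1}\big].
\end{aligned}$$

Let $P_k=(\frac12-k\ell')N_k^2$. Expansion shows that the $k$th term of the last sum equals
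$$P_k-P_{k-1}+\Big(k-\frac12-k(k-1)\ell'\Big)d_k^2.$$
The coefficient of $d_k^2$ is at least $k/2$, because $k\ell'<1/2$. Since $P_0=0$ and $d_1=\nu_1$, it follows that
$$\langle\bar e_K,m\rangle\ge\frac12\nu_1^2+\Big(\frac12-K\ell'\Big)N_K^2.$$
Finally, $u-v=\lambda\bar e_K$, $\|u-v\|\le\lambda N_K$ and $\|m\|\le\nu_1$. Multiplying by $\lambda$ gives (3.5). $\square$

When $\mu>1/4$, a larger constant is obtained by approximating the resolvent of $A+B$, as in the Euclidean argument of [11].

**Lemma 3.2.** *Let $A$ be $L$-Lipschitz, let $B$ be maximal monotone, and let $0<\tau<\lambda<\mu/L$. Given $u$, define $Tz=R_\lambda(u,Az)$ and*
$$z=T^{K-1}u,\qquad v=Tz,\qquad m=\lambda^{-1}J(u-v)+Av-Az.$$
*For all sufficiently large $K$, independent of $u$, this is a separation step with constant $\tau$.*

*Proof.* Lemma 2.3 gives $m\in(A+B)v$. Monotonicity of $B$ and (2.3) give
$$\mu\|Tx-Ty\|^2\le\lambda\|Tx-Ty\|\,\|Ax-Ay\|.$$
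So $T$ is a contraction with factor $\vartheta=\lambda L/\mu<1$. Let $D$ be the distance from $u$ to its fixed point. Then $\|v-z\|\le2\vartheta^{K-1}D$ and $\|u-v\|\ge(1-\vartheta^K)D$. Since $\lambda L\le\vartheta$,
$$\|\lambda m-J(u-v)\|\le\eta\|u-v\|,\qquad\eta:=\frac{2\vartheta^K}{1-\vartheta^K}.$$
Consequently,
$$\langle u-v,m\rangle-\tau\|m\|^2\ge\lambda^{-2}\big[\lambda(1-\eta)-\tau(1+\eta)^2\big]\|u-v\|^2.$$
The bracket is positive for large $K$. $\square$

**Algorithm 3.1.**

**Initialization.** Choose $x_0,x_1\in E$ and fix a separation step with constant $\tau>\rho$ as follows.

- If $\rho L<1/4$, choose $K$ and $\lambda$ with $2\rho<\lambda<K/(2(K+1)L)$, and use Lemma 3.1 with $\tau=\lambda/2$.
- Otherwise, use Lemma 3.2 with $\rho<\tau<\lambda<\mu/L$.

Put $t=\mu(\tau-\rho)$.

**Step 1.** Choose $\alpha_n\ge0$ with $\alpha_n\|Jx_n-Jx_{n-1}\|\le\gamma_n$, and set
$$u_n=J^{-1}(Jx_n+\alpha_n(Jx_n-Jx_{n-1})).$$

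**Step 2.** Let $(v_n,m_n)$ be the output of the separation step at $u_n$, and compute
$$\begin{cases}
w_n=J^{-1}(Ju_n-tm_n),\\
y_n=\Pi_CJ^{-1}(Jw_n-\beta_nFw_n),\\
x_{n+1}=J^{-1}(\theta_nJx_0+(1-\theta_n)Jy_n).
\end{cases}\tag{3.8}$$

If $\rho L<1/8$, one may take $K=1$. Each iteration then uses two values of $A$ and one resolvent, the same count as in (1.3).

**Theorem 3.1.** *Under Assumption 3.1, the sets $Z$ and $\Gamma$ are closed and convex, and the sequence generated by Algorithm 3.1 converges strongly to $x^*=\Pi_\Gamma x_0$. If $\theta_n=1/(n+1)$, the residuals $m_n\in(A+B)v_n$ also satisfy*
$$\min_{N\le n<2N}\|m_n\|=o(N^{-1/2}).$$

*Proof.* By (W$_\rho$), every zero of $A+B$ is a $\rho$-weak Minty point. Conversely, apply the separation step at a $\rho$-weak Minty point $u$. Then (1.1) and (3.3) give
$$(\tau-\rho)\|m\|^2+c\|u-v\|^2\le0,$$
so $m=0$ and $u=v\in Z$. Thus $Z$ is the set of all $\rho$-weak Minty points, which is closed and convex by (1.1). Since $F$ is monotone and continuous, Minty's lemma shows that $\Gamma$ is closed and convex. Put $\Phi_n=\phi(x^*,x_n)$.

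*The lower-level step.* By (1.1) and (3.3),
$$\langle u_n-x^*,m_n\rangle\ge(\tau-\rho)\|m_n\|^2+c\|u_n-v_n\|^2.$$
Hence (2.1), (2.3) and the choice of $t$ yield
$$\begin{aligned}
\phi(x^*,w_n)&=\phi(x^*,u_n)+\phi(u_n,w_n)-2t\langle u_n-x^*,m_n\rangle\\
&\le\phi(x^*,u_n)-\mu(\tau-\rho)^2\|m_n\|^2-2tc\|u_n-v_n\|^2.
\end{aligned}\tag{3.9}$$
The same inequality holds with any point of $Z$ in place of $x^*$.

*The upper-level step.* Write $f_n=\|Fw_n-Fx^*\|$. Lemma 2.1, (2.1) and (2.2) give
$$\phi(x^*,y_n)\le\phi(x^*,w_n)-\mu\|y_n-w_n\|^2-2\beta_n\langle y_n-x^*,Fw_n\rangle.$$
By (C2),
$$\langle y_n-x^*,Fw_n\rangle\ge\delta f_n^2-f_n\|y_n-w_n\|+\langle y_n-x^*,Fx^*\rangle.$$
Choose $\sigma\in(0,1)$ with $b<2\sigma\delta\mu$. Young's inequality gives
$$\begin{aligned}
\phi(x^*,y_n)\le{}&\phi(x^*,w_n)-(1-\sigma)\mu\|y_n-w_n\|^2\\
&-\beta_n\Big(2\delta-\frac b{\sigma\mu}\Big)f_n^2-2\beta_n\langle y_n-x^*,Fx^*\rangle.
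\end{aligned}\tag{3.10}$$
Define
$$D_n=\|m_n\|^2+\|u_n-v_n\|^2+\|y_n-w_n\|^2,\qquad H_n=f_n^2+\langle y_n-x^*,Fx^*\rangle_+.$$
Since $\|w_n-u_n\|\le t\|m_n\|/\mu$, the mutual distances of $u_n,v_n,w_n,y_n$ are $O(D_n^{1/2})$. By (3.9) and (3.10), there is $c_1>0$ such that
$$\phi(x^*,y_n)\le\phi(x^*,u_n)-2c_1D_n-c_1\beta_nH_n+2\beta_n\langle x^*-y_n,Fx^*\rangle_+.\tag{3.11}$$
We estimate the last term in the two cases of (C4).

**Case (a).** Take $z\in Z\cap VI(C,F)$. Adding $\langle z-x^*,Fx^*\rangle\ge0$ and $\langle x^*-z,Fz\rangle\ge0$ and using (C2), we get $Fz=Fx^*$. Therefore
$$\langle y_n-x^*,Fx^*\rangle=\langle y_n-z,Fz\rangle+\langle z-x^*,Fx^*\rangle\ge0,$$
and the last term of (3.11) vanishes.

**Case (b).** Here $\langle z-x^*,Fx^*\rangle\ge0$ for every $z\in Z$. Hence
$$\langle x^*-y_n,Fx^*\rangle_+\le\|Fx^*\|\operatorname{dist}(y_n,Z)\le\|Fx^*\|\big(\|y_n-v_n\|+\kappa(1+\|v_n\|)\|m_n\|^s\big).$$
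By Young's inequality and $2/(2-s)\le2$, the last term of (3.11) is at most
$$\frac{c_1}2D_n+M\beta_n^{2/(2-s)}(1+\|v_n\|)^2$$
for some constant $M$. Also, $(1+\|v_n\|)^2=O(1+\|u_n\|^2+D_n)$. For large $n$, that term is therefore at most $c_1D_n+o(\theta_n)(1+\|u_n\|^2)$.

*Boundedness.* Step 1 of the algorithm, (2.1) and (2.3) give
$$\|u_n-x_n\|\le\frac{\gamma_n}\mu,\qquad\phi(x^*,u_n)\le\Phi_n+\frac{\gamma_n^2}\mu+2\gamma_n\|x_n-x^*\|.$$
So in both cases there are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that, for large $n$,
$$\phi(x^*,y_n)\le\Phi_n-c_1(D_n+\beta_nH_n)+\varepsilon_n\theta_n(1+\Phi_n).\tag{3.12}$$
Once $\varepsilon_n\le1/2$, the first inequality of Lemma 2.2 gives
$$\Phi_{n+1}\le\Big(1-\frac{\theta_n}2\Big)\Phi_n+\frac{\theta_n}2\big(2\phi(x^*,x_0)+1\big).$$
Thus $\{\Phi_n\}$ is bounded, and so are $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$.

*Convergence.* Note that $\theta_n\to0$ by (C3). The second inequality of Lemma 2.2 and (3.12) give, for large $n$,
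$$\Phi_{n+1}\le(1-\theta_n)\Phi_n+\theta_n\zeta_n-\frac{c_1}2(D_n+\beta_nH_n),\tag{3.13}$$
where
$$\zeta_n=2\langle x_{n+1}-x^*,Jx_0-Jx^*\rangle+\varepsilon_n(1+\Phi_n)$$
is bounded. By Lemma 2.4, it suffices to prove
$$\limsup_{n\to\infty}\Big(\zeta_n-\frac{c_1(D_n+\beta_nH_n)}{2\theta_n}\Big)\le0.\tag{3.14}$$

Suppose that the expression in (3.14) is at least $\epsilon>0$ along a subsequence. Along it, $\zeta_n\ge\epsilon$, $D_n=O(\theta_n)\to0$ and $H_n=O(\theta_n/\beta_n)\to0$. Passing to a further subsequence, we may assume $u_n\rightharpoonup z$. Then $v_n,w_n,y_n\rightharpoonup z$. Also $x_{n+1}\rightharpoonup z$, because $\|x_{n+1}-y_n\|=O(\theta_n)$.

Since $m_n\to0$, property (W$_\rho$) and the first paragraph of the proof give $z\in Z$. Since $y_n\in C$, we have $z\in C$. From $H_n\to0$ we obtain $Fw_n\to Fx^*$ and $\langle z-x^*,Fx^*\rangle\le0$. Moreover,
$$\delta\|Fw_n-Fz\|^2\le\langle w_n-z,Fw_n-Fz\rangle\to0,$$
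so $Fz=Fx^*$. For every $x\in Z\cap C$,
$$\langle x-z,Fz\rangle=\langle x-x^*,Fx^*\rangle+\langle x^*-z,Fx^*\rangle\ge0.$$
Thus $z\in\Gamma$. Lemma 2.1 now gives $\zeta_n\to2\langle z-x^*,Jx_0-Jx^*\rangle\le0$ along the subsequence, a contradiction. This proves (3.14). Hence $\Phi_n\to0$, and $x_n\to x^*$ by (2.2).

It follows that $\zeta_n\to0$. If $\theta_n=1/(n+1)$, summing (3.13) gives
$$\frac{c_1}2\sum_{n=N}^{2N-1}\|m_n\|^2\le\Phi_N+\sup_{n\ge N}|\zeta_n|\to0,$$
which proves the residual estimate. $\square$

**Remark 3.1.** Some condition linking the two levels is also needed in [1]. Take $E=C=\mathbb R$, $A=0$, $Fx=(x-1)/3$ and $\beta_n=1/2$, and let $B$ be the normal cone of $\{0\}$. The hypotheses printed in [1] hold, and the only bilevel solution is $0$. However, (1.3) gives $w_n=0$ and $y_n=1/6$, so $x_n\to1/6$.

The proof in [1] applies (1.4) with $v$ a bilevel solution, which presupposes (C4)(a). Every problem satisfying the hypotheses of [1] and this additional condition is covered by Theorem 3.1 with $\rho=0$. Our limit then belongs to $VI(Z,F)$, since (1.4) forces $Fx^*=0$.

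We turn to the optimality of the constant. Let $B=0$ and $\rho L<K/(4(K+1))$, and let $u\notin Z$. By (3.9), evaluating $A$ at $u$ and at $K$ further points produces a point $w$ with $\phi(z,w)<\phi(z,u)$ for every $z\in Z$. Above this threshold, no deterministic rule can do so in all our spaces. The proof is a resisting oracle argument in the sense of [24], with an operator modelled on Gossez's skew operator [25].

**Theorem 3.2.** *Let $K\ge1$ and $\rho>K/(4(K+1))$. There are $p\in(1,2)$ and $d\in\mathbb N$ for which $E=\ell_p^{d+1}$ has the following property. Consider any deterministic rule that evaluates an operator at $v_0=0$ and then at adaptively chosen points $v_1,\dots,v_K$. There are $z\neq0$ and two $1$-Lipschitz operators $A^\pm:E\to E^*$ such that:*

(i) *the rule receives the same values from $A^+$ and $A^-$;*

(ii) *$\pm z$ is the only zero of $A^\pm$, and $A^\pm$ satisfies* (W$_\rho$) *with $B=0$.*

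*Consequently, for one of the two operators, the output $w$ of the rule fails to satisfy $\phi(x^*,w)<\phi(x^*,0)$, where $x^*$ is the zero of that operator.*

*Proof.* Put $\kappa_K=K/(4(K+1))$. Choose a small $\eta>0$ with $1/\eta\in\mathbb N$, and put $d=\eta^{-K}$. Then choose $q>2$ so large that
$$\kappa_K+3\eta\le\rho\omega,\qquad\omega:=\frac1{(1+3\eta)d^{2/q}}.\tag{3.15}$$
Let $p=q/(q-1)$. For $T\subset T_0:=\{1,\dots,d\}$, write $|x|_T=\sum_{i\in T}|x_i|$, and put $r(x)=|x|_{T_0}$.

*The answers.* Consider sets $T_0\supset T_1\supset\dots\supset T_K$ with $\#T_j=\eta^jd$, and put $T_{K+1}=\emptyset$. Define $U:E\to E^*$ by $U_{d+1}=0$ and
$$U_i(x)=\Big[1+r(x)-2\big(|x|_{T_j}-\eta r(x)\big)_+\Big]_+\qquad(i\in T_j\setminus T_{j+1}).$$
Each $U_i$ is $(1+2\eta)$-Lipschitz for the seminorm $r$, and hence $(1+2\eta)d^{1/q}$-Lipschitz on $E$.

We answer the query $v_j$ by $\omega U(v_j)$, choosing the sets as the queries arrive. The value $U(0)$ does not depend on them. After receiving $v_j$, $j\ge1$, choose $T_j\subset T_{j-1}$ of the required size with $|v_j|_{T_j}\le\eta r(v_j)$. Then $U_i(v_j)=1+r(v_j)$ for $i\in T_j$, whatever the later sets are. The other coordinates depend only on $T_0,\dots,T_j$. Thus all answers agree with the final map $U$.

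Fix a query $v=v_j$, and put $S=1+r(v)$ and $a_l=|v|_{T_l}$. We have $\|U(v)\|_q\ge S$ and $a_K\le\eta S$. The definition of $U$ gives
$$-\langle v,U(v)\rangle\le\sum_{l=0}^{K-1}(a_l-a_{l+1})(S-2a_l)_++3\eta S^2.$$
The terms with $a_l>S/2$ vanish, and replacing $a_K$ by $0$ does not decrease the sum. At most $K$ increments $\Delta_l=a_l-a_{l+1}$ then remain. If $Y$ is their total, the sum equals
$$SY-Y^2-\sum_l\Delta_l^2\le SY-\Big(1+\frac1K\Big)Y^2\le\kappa_KS^2.$$
By (3.15),
$$-\langle v,\omega U(v)\rangle\le\rho\|\omega U(v)\|_q^2\qquad(v\in\mathcal V:=\{v_0,\dots,v_K\}).\tag{3.16}$$

*The two extensions.* Define $A^0$ by
$$(A^0x)_i=\omega\min\{U_i(x),(R_0-\|x\|)_+\}.$$
Here $R_0$ is so large that $A^0=\omega U$ on $\mathcal V$ and $\mathcal V$ lies in the open ball of radius $R_0$. The Lipschitz constant of $A^0$ is at most $(1+2\eta)/(1+3\eta)<1$.

Let $\chi(x)=\min\{1,\operatorname{dist}(x,\mathcal V)\}$, and let $P$ be the Euclidean projection onto the Euclidean unit ball. For $R\ge R_0+1$, put $z=(0,\dots,0,R)$ and
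$$A^\pm x=A^0x+\varepsilon\chi(x)P(x\mp z).$$
Both $\chi$ and $P$ are bounded and Lipschitz. Hence there is $\varepsilon>0$, independent of $R$, for which $A^\pm$ are $1$-Lipschitz. They agree with $\omega U$ on $\mathcal V$, which proves (i).

If $\|x\|\ge R_0$, then $A^0x=0$ and $\chi(x)>0$. In this region $\langle x\mp z,A^\pm x\rangle\ge0$, and $A^\pm$ vanishes exactly at $\pm z$.

Now let $\|x\|<R_0$. The last coordinate of $A^\pm x$ is nonzero unless $x\in\mathcal V$, and $A^\pm x\ne0$ for $x\in\mathcal V$. So this ball contains no zero. On it, the function
$$g(x)=-\langle x,A^0x\rangle-\rho\|A^\pm x\|_q^2$$
is bounded and Lipschitz, uniformly in $R$. By (3.16), $g\le0$ on $\mathcal V$. Hence $g\le M\chi$ with $M$ independent of $R$. Since $\langle z,A^0x\rangle=0$ and $\|x\mp z\|_2\ge R-R_0\ge1$,
$$\langle x\mp z,A^\pm x\rangle+\rho\|A^\pm x\|_q^2\ge\big(\varepsilon(R-R_0)-M\big)\chi(x).$$
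The right side is nonnegative for large $R$. The unique zero is therefore a $\rho$-weak Minty point, which proves (ii) because $E$ is finite-dimensional.

The last assertion follows from
$$\phi(z,w)+\phi(-z,w)=2\|z\|^2+2\|w\|^2\ge\phi(z,0)+\phi(-z,0).\qquad\square$$

**Remark 3.2.** For $\mu=1$, the condition $\rho L<1$ cannot be weakened to $\rho L\le1$ for any deterministic method that is to work in all Hilbert spaces. Let $E=\ell_2(I)$ with $I$ uncountable and canonical basis $(e_i)$. Let $V$ be a linear isometry of $E$ into itself, and let $e$ be a unit vector orthogonal to its range. Run the method with $B=0$ on the operator $x\mapsto Vx+e$. Its countably many queries and iterates all vanish at some coordinate $i$. The operator
$$Ax=V(x-x_ie_i)+(x_i+1)e$$
gives the same answers. It preserves distances, so it is $1$-Lipschitz and $1$-cohypomonotone. Its only zero is $-e_i$, and every iterate is at distance at least $1$ from that zero.

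## 4. Application

### 4.1. Selection among stationary points of a saddle problem

Let $E_1,E_2$ be smooth and 2-uniformly convex, with constants $\mu_1,\mu_2$. Give $E=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$, so that (2.2) holds with $\mu=\min\{\mu_1,\mu_2\}$. Consider
$$\min_{x\in E_1}\max_{y\in E_2}\ f(x)+\Psi(x,y)-g(y).\tag{4.1}$$
Here $f,g$ are proper, convex and lower semicontinuous, while $\Psi$ is differentiable but need not be convex–concave. Put
$$A=(\nabla_x\Psi,-\nabla_y\Psi),\qquad B=\partial f\times\partial g.$$
Then $Z$ is the set of first-order stationary points of (4.1).

**Theorem 4.1.** *Suppose that $A$ and $B$ satisfy* (C1) *and the error bound (3.1). Let $h:E\to\mathbb R$ be convex with a $(1/\delta)$-Lipschitz gradient, and suppose that $h$ attains its minimum on $Z$. Then Algorithm 3.1, with $C=E$, $F=\nabla h$, $0<b<2\delta\mu$ and the parameters (3.2), converges strongly to a minimizer of $h$ over $Z$.*

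*Proof.* The gradient $\nabla h$ is $\delta$-inverse strongly monotone by the Baillon–Haddad theorem, which holds in Banach spaces for convex functions defined on the whole space [26, Section 3.5]. The first paragraph of the proof of Theorem 3.1 shows, using only (C1), that $Z$ is convex. Hence $\Gamma=\operatorname{argmin}_Zh\neq\emptyset$, and Theorem 3.1 applies with (C4)(b). $\square$

### 4.2. A nonmonotone example

Let $S:E\to E^*$ be linear, with $\|S\|=1$ and $\langle x,Sx\rangle=0$ for all $x$. On $\ell_p$, $1<p\le2$, one such operator is
$$Sx=(-x_2,x_1,0,-x_5,x_4,0,\dots).$$
Put $B=0$ and
$$Ax=Sx+\frac\mu7\,SJ^{-1}Sx.$$
Since $\mu J^{-1}$ is $1$-Lipschitz,
$$\tfrac67\|S(x-y)\|\le\|Ax-Ay\|\le\tfrac87\|S(x-y)\|.$$
Skewness of $S$ gives
$$\langle x-y,Ax-Ay\rangle=-\frac\mu7\langle J^{-1}Sx-J^{-1}Sy,Sx-Sy\rangle\ge-\frac17\|S(x-y)\|^2.$$
By (2.3), the left side is negative whenever $Sx\ne Sy$. Thus $A$ is not monotone, and the results of [1, 3–5] do not apply.

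On the other hand, $A$ is $\frac87$-Lipschitz and $\frac7{36}$-cohypomonotone, with $Z=\ker S$. Hence $\rho L=2/9$, and Lemma 3.1 applies with $K=9$, however close $p$ is to $1$. Theorem 3.1 covers every inverse strongly monotone $F$ satisfying (C4)(a). For operators $S$ with closed range, (3.1) holds with $s=1$, and for $C=E$ it is enough that $\Gamma\ne\emptyset$.

## 5. Conclusion

Strong convergence for the bilevel problem (1.2) does not require a monotone lower level. In every smooth, 2-uniformly convex space, property (W$_\rho$) with $\rho L<\max\{1/4,\mu\}$ suffices, provided that the upper level is inverse strongly monotone and solvable and that (C4) holds. Among deterministic steps that evaluate $A$ at the current point and at $K$ further points, the nested steps attain the best space-independent range for progress towards the zeros. Theorem 3.2 concerns a fixed number of evaluations. It does not exclude a larger range in a given non-Hilbert space when that number may depend on the space, and this question remains open.
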